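# Sampling spectral DPPs without the spectral decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal kernel quadrature draws its $N$ nodes from the projection DPP of the leading eigenfunctions of an integral operator. These eigenfunctions are seldom known. We determine, up to logarithmic factors, the cost of sampling this DPP from kernel evaluations and independent draws of the reference measure. Let $\gamma$ be the relative spectral gap, $m$ a bound on the leverage scores, and $D$ the effective dimension, which is typically of order $N$. We reach total variation distance $\varepsilon$ with an expected $mD\gamma^{-2}\,\mathrm{polylog}(m/\gamma\varepsilon)$ draws, in expected time polynomial in that number. No smoothness is required, and the dimension of the domain plays no role. Conversely, about $mN\gamma^{-2}$ draws are necessary, a method with a fixed budget needs about $1/\varepsilon$ times more, and exact sampling is impossible.

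## 1 Introduction

Kernel quadrature approximates $\int fg\,d\omega$ by a weighted sum of values of $f$, for $f$ in the RKHS of a kernel $k$. Belhadji, Bardenet and Chainais [4] proposed to draw the nodes from

$$
\pi_N(d\mathbf x)=\frac1{N!}\det\big(e_i(x_j)\big)_{i,j\in[N]}^2\;\omega^{\otimes N}(d\mathbf x),\tag{1}
$$

where $e_1,\dots,e_N$ are the leading eigenfunctions of the integral operator of $k$. This determinantal point process (DPP) comes with spectral error bounds for quadrature [3, 4] and for signal reconstruction [6]. Sampling it, however, requires the $e_i$. The conclusion of [4] asks for an exact sampler that does without them, or for an approximate one that preserves the error bound.

The natural attempt is to draw $n$ points from $\omega$, diagonalize their Gram matrix, and use the resulting Nyström eigenfunctions. Their error decays like $n^{-1/2}$, whereas the quadrature errors to be preserved can be exponentially small.

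We show that sampling $\pi_N$ is exponentially cheaper, in terms of accuracy, than learning the eigenfunctions. Our algorithm combines many crude Nyström approximations so that their biases cancel. It spends a large budget only on rare configurations, at which the determinant in (1) is sensitive to perturbations. The main ingredient is an inequality for projection DPPs showing that such configurations are rare enough. We also prove that the resulting number of draws is optimal up to logarithms, that the budget has to be random, and that no algorithm in this model is exact.

Section 2 discusses earlier samplers, and Section 3 recalls the chain rule. Section 4 states the results and describes the algorithm. All proofs are in the appendices.

**Notation.** Let $(\mathcal X,\omega)$ be a probability space. Let $k$ be a measurable, real, positive semi-definite kernel with separable RKHS $\mathcal F$ and $\int k(x,x)\,d\omega<\infty$. Put $\varphi_x=k(x,\cdot)$ and $\Sigma=\int\varphi_x\otimes\varphi_x\,d\omega(x)$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\sigma_2\ge\cdots$, its eigenfunctions $e_n$ are normalized in $L^2(\omega)$, and $r_N=\sum_{n>N}\sigma_n$.

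We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, are absolute. A *batch* is a list of fresh independent draws from $\omega$.

## 2 Related work on sampling DPPs

### 2.1 When the kernel of the DPP is available

The algorithm of Hough et al. [13] samples a projection DPP whose repulsion kernel can be evaluated; see [18] for a review. Coupling from the past [8] and Gibbs sampling [22] use the likelihood kernel. Intermediate sampling first draws an i.i.d. pool and then samples a finite DPP inside it [2, 9, 10], a device that we borrow. None of these methods applies directly to (1), whose repulsion kernel $\sum_{n\le N}e_n(x)e_n(y)$ is the unknown.

### 2.2 When it is not

One can change the law of the nodes, as in continuous volume sampling [5] and randomly pivoted Cholesky [11]. Both need only $k$ and have good quadrature guarantees. One can also approximate the DPP by the Nyström method [1], or by a finite DPP on an i.i.d. sample, whose consistency is studied in [14]. We know of no earlier sampler for (1), in this generality, with a cost polylogarithmic in $1/\varepsilon$.

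Three classical ideas enter our construction. Combining plug-in estimators of different sample sizes is Richardson extrapolation, or the generalized jackknife [15]. Choosing an accuracy level at random comes from unbiased multilevel Monte Carlo [23]. The obstruction to exactness is the one Keane and O'Brien found for Bernoulli factories [17].

## 3 Projection determinantal point processes

Let $V$ be an $N$-dimensional space of real functions on a finite set, with the Euclidean inner product. Its projection DPP gives the tuple $\mathbf x$ a probability proportional to $\det(v_i(x_j))^2$, for any basis $(v_i)$ of $V$.

It can be sampled one point at a time [13]. Let $P_i$ be the orthogonal projection onto the functions of $V$ that vanish at $x_1,\dots,x_{i-1}$. Its rank is $d_i=N-i+1$. Draw $x_i$ with probabilities $P_i(x,x)/d_i$, and set

$$
f_i=P_i(x_i,\cdot)/\sqrt{P_i(x_i,x_i)} .
$$

Then $P_{i+1}=P_i-f_i\otimes f_i$. We call the orthonormal basis $f_1,\dots,f_N$ the *Newton basis* of $\mathbf x$. Since $P_i^2=P_i$, we have $\mathbb E[f_i\otimes f_i\mid x_1,\dots,x_{i-1}]=P_i/d_i$. Hence $P_i/d_i$ is a martingale, and

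$$
\mathbb E[f_j\otimes f_j\mid x_1,\dots,x_{i-1}]=P_i/d_i\qquad(j\ge i).\tag{2}
$$

## 4 Sampling from kernel evaluations

### 4.1 Main results

An algorithm may draw from $\omega$ and evaluate $k$. It computes with real numbers, and diagonalizing a symmetric $n\times n$ matrix counts as $O(n^3)$ operations.

Define $S=\max(\Sigma,\sigma_N)$ by functional calculus. The saturated leverage score is, for $\omega$-almost every $x$,

$$
\tau(x)=\langle\varphi_x,S^{-1}\varphi_x\rangle=\sum_n\min(1,\sigma_n/\sigma_N)\,e_n(x)^2 .
$$

We assume that $\sigma_N>0$, and that numbers $0<\gamma\le1/4$ and $D\le m$ are given with

$$
\sigma_{N+1}\le(1-\gamma)\sigma_N,\qquad \tau\le m\ \text{ a.e.},\qquad \int\tau\,d\omega=N+\frac{r_N}{\sigma_N}\le D.\tag{A}
$$

Some gap is needed for $\pi_N$ to be well defined.

**Theorem 1.** *There is an algorithm with input $(N,m,D,\gamma,\varepsilon)$, $0<\varepsilon\le1/2$, that has the following properties whenever (A) holds. Its output is within total variation distance $\varepsilon$ of $\pi_N$. Its expected number of draws is*

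$$
O\Big(\frac{mD}{\gamma^2}\,\log^{22}\frac m{\gamma\varepsilon}\Big).
$$

*Its expected number of kernel evaluations and operations is $(mD/\gamma^2)^3\log^{O(1)}(m/\gamma\varepsilon)$.*

**Theorem 2.** *Let $N\ge1$, $m\ge2N$, $D=2N$ and $0<\gamma\le1/4$. There is a kernel on a finite set for which the following holds, even with unlimited computation.*

1. *Let $0<\varepsilon\le1/2000$, and suppose that an algorithm is $\varepsilon$-accurate for every $\omega$ satisfying (A). Then for one such $\omega$, with probability at least $\varepsilon$, it uses more than*
$$
\frac{c\,mN}{\gamma^2\,\varepsilon\,\log(N/\varepsilon)}\quad\text{draws.}
$$
2. *No almost surely terminating algorithm is exact for every $\omega$ satisfying (A).*

Taking $\varepsilon=1/2000$ gives a lower bound of order $mN/(\gamma^2\log 2N)$ on the expected number of draws. Theorem 1 is therefore optimal up to logarithms when $D\asymp N$, the regime of regularly decaying spectra such as $\sigma_n\asymp n^{-2s}$ or $\alpha^n$. Taking $\varepsilon$ small shows that a budget fixed in advance must be nearly linear in $1/\varepsilon$.

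For a bounded kernel, $m=\sup_xk(x,x)/\sigma_N$ is always admissible. One can also draw from $q\,d\omega$, for a positive density $q$ known up to a constant, and use the kernel $k(x,y)/\sqrt{q(x)q(y)}$. This leaves $\pi_N$ unchanged. For Bach's leverage-score density [7] at $\lambda=\sigma_N$, one can take $m=2D$.

The squared worst-case error of optimally weighted quadrature is at most $\sigma_1$ when $\|g\|_{L^2(\omega)}\le1$, as the zero weights show. This gives the following consequence.

**Corollary 1.** *For $\|g\|_{L^2(\omega)}\le1$, every bound on the expected squared error of optimally weighted quadrature under $\pi_N$ holds for the nodes of Theorem 1, with an added term $\varepsilon\sigma_1$.*

In particular, the bounds of [3, 4] are preserved at a cost polylogarithmic in $\sigma_1/\sigma_{N+1}$.

### 4.2 The algorithm

Fix a large absolute constant $C_0$. No other constant depends on it. Set

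$$
L=\Big\lceil C_0\log\frac m{\gamma\varepsilon}\Big\rceil,\quad
\delta=\frac{\gamma}{L\sqrt D},\quad
M=\Big\lceil\frac{L^6mD}{\gamma^2}\Big\rceil,\quad
n_\ell=2^\ell L^7,\quad
\ell_*=\Big\lceil\log_2\frac L\varepsilon\Big\rceil .
$$

An *extrapolation rule of base $n$* consists of integers $\nu_0,\dots,\nu_L\in[n,4L^2n]$ and reals $c_0,\dots,c_L$ such that

$$
\sum_j|c_j|\le2,\qquad \sum_jc_jQ(1/\nu_j)=Q(0)\quad\text{for all polynomials $Q$ of degree at most }L.\tag{3}
$$

Such a rule exists for every $n\ge2L^2$; see Appendix B.2.

#### 4.2.1 Nearly unbiased estimates of the eigenspace

Draw a *pilot* batch of size $M$. Let $\Sigma_0$ be its empirical version of $\Sigma$, with eigenvalues $\hat\sigma_n$. Put

$$
S_0=\max(\Sigma_0,\hat\sigma_N),\qquad \xi_x=S_0^{-1/2}\varphi_x,\qquad K=\int\xi_x\otimes\xi_x\,d\omega(x).
$$

Let $K_0$ and $K_Z$ be the empirical versions of $K$ on the pilot and on a batch $Z$. Block indices refer to $\mathcal F=\mathcal F_1\oplus\mathcal F_2$, where $\mathcal F_1\cong\mathbb R^N$ is the leading eigenspace of $\Sigma_0$. An operator $\Gamma:\mathcal F_1\to\mathcal F_2$ represents the function space

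$$
V_\Gamma=\{x\mapsto\langle\xi_x,a+\Gamma a\rangle:\ a\in\mathcal F_1\}.
$$

**Lemma 1.** *With probability at least $1-e^{-L^3}$ the pilot is* good, *meaning that*

$$
\hat\sigma_N>0,\quad\hat\sigma_{N+1}\le(1-\gamma/2)\hat\sigma_N,\quad|\xi_x|^2\le3m\text{ a.e.},\quad\operatorname{Tr}K\le3D,\quad\|K-K_0\|\le3\delta .\tag{4}
$$

*Under the first two conditions, there is a holomorphic map $A\mapsto\Gamma(A)$ on the complex ball $\|A-K_0\|<\gamma/20$, with $\Gamma(K_0)=0$ and $\|\Gamma(A)\|\le1$. Its derivative has norm at most $12/\gamma$, both for operator norms and for Hilbert–Schmidt norms. If $A=K$ or $A=K_Z$ lies in this ball, then $V_{\Gamma(A)}$ is the leading $N$-dimensional eigenspace of $S_0^{1/2}AS_0^{1/2}$.*

From now on we condition on a good pilot. The target space is represented by $\Gamma^*=\Gamma(K)$.

A *rough estimate* uses a rule of base $M$ and batches $Z_j$ of sizes $\nu_j$. It is

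$$
\hat\Gamma=\sum_jc_j\,\Gamma(K_{Z_j})
$$

if $\|K_{Z_j}-K_0\|\le4\delta$ for all $j$, and $\hat\Gamma=0$ otherwise. Write $\Gamma^\circ=\mathbb E\hat\Gamma$, and $\bar\Gamma_n$ for an average of $n$ fresh rough estimates. All these operators, and $\Gamma^*$, have rank at most $N\le D$ and satisfy

$$
\|\Gamma\|\lesssim 1/(L\sqrt D),\qquad\|\Gamma\|_{\rm HS}\lesssim1/L.\tag{5}
$$

To measure their noise, draw $L^2$ *probes* $\Xi_r$, each the difference of two fresh rough estimates. For a bounded linear map $T$ from the Hilbert–Schmidt operators $\mathcal F_1\to\mathcal F_2$ to a Euclidean space, put

$$
s(T)^2=\sum_r|T\Xi_r|^2+\|T\|_{\rm HS}^2/D^2 .
$$

**Proposition 1.** *We have $\|\Gamma^\circ-\Gamma^*\|\lesssim e^{-L}$. Moreover, for each fixed $T$, with probability $1-O(e^{-L})$ over the probes,*

$$
\big(\mathbb E\,|T(\bar\Gamma_n-\Gamma^\circ)|^{2L}\big)^{1/2L}\le L^2s(T)/\sqrt n\qquad\text{for all }n.\tag{6}
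$$

#### 4.2.2 The sensitivity of the determinant

For an $N\times N$ matrix $B$, let $\tilde B_{ij}=\sqrt{d_i/d_j}\,B_{ij}$ and $[B]^2=|\operatorname{Tr}B|^2+\|\tilde B\|_{\rm HS}^2$. Since $\tilde B$ is similar to $B$,

$$
|\det(I+B)|^2\le e^{2[B]+[B]^2},\qquad\text{and}\qquad|\log\det(I+B)|\le[B]+[B]^2\ \text{ if }[B]\le\tfrac12 .\tag{7}
$$

The first bound follows from $\det G\le e^{\operatorname{Tr}(G-I)}$ for $G\succeq0$, and the second from the series of the logarithm.

**Proposition 2.** *In the setting of Section 3, let $\Delta:V\to V^\perp$ be a fixed linear map. Let $\sum_iB_{ij}f_i$ be the element of $V$ that interpolates $\Delta f_j$ at $\mathbf x$. Then*

$$
\mathbb E\,[B]^2\le2\big(1+(1+\log N)^2\big)\,\|\Delta\|_{\rm HS}^2 .
$$

Without the weights $d_i/d_j$, the expectation is in general of order $N\|\Delta\|_{\rm HS}^2$. Saving this factor is what makes Theorem 1 optimal.

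We apply the proposition on a *pool* $Z$, a batch of size $M$ whose entries are treated as distinct. Draw also a *reference* batch $Z'$ of size $M$, and put $\zeta=\det(K_{Z'})_{11}$. The pool is *good* if $\zeta>0$ and

$$
\|K_Z-K_0\|\le4\delta,\qquad\operatorname{Tr}K_Z\le6D,\qquad\zeta/2\le\det(K_Z)_{11}\le2\zeta .
$$

Let $[U_1\ U_2]$ have rows $\xi_z^\top/\sqrt M$, $z\in Z$, and put $F_\Gamma=U_1+U_2\Gamma$. For $\mathbf x\in Z^N$, a subscript $\mathbf x$ selects rows. Define

$$
p_\Gamma(\mathbf x)=\frac{\det\big((F_\Gamma)_{\mathbf x}\big)^2}{N!\,\zeta},\qquad|p_\Gamma|=\sum_{\mathbf x}p_\Gamma(\mathbf x)=\frac{\det(F_\Gamma^\top F_\Gamma)}\zeta .
$$

Thus $p_\Gamma/|p_\Gamma|$ is the projection DPP of $V=\operatorname{range}F_\Gamma$.

Suppose $p_\Gamma(\mathbf x)>0$. An increment $\Theta$ defines the map $\Delta:F_\Gamma a\mapsto U_2\Theta a$, and hence an interpolation matrix $B$ as in Proposition 2. Set $T_{\Gamma,\mathbf x}\Theta=(\operatorname{Tr}B,\tilde B)$. Then

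$$
|T_{\Gamma,\mathbf x}\Theta|=[B],\qquad p_{\Gamma+\Theta}(\mathbf x)=p_\Gamma(\mathbf x)\det(I+B)^2 .\tag{8}
$$

**Lemma 2.** *Let the pool be good, and let $\Gamma,\Gamma'$ satisfy (5). Then $1/4\le|p_\Gamma|\lesssim1$, and*

$$
\sum_{\mathbf x}\Big(\sqrt{p_\Gamma(\mathbf x)}-\sqrt{p_{\Gamma'}(\mathbf x)}\Big)^2\lesssim\|\Gamma-\Gamma'\|_{\rm HS}^2,\tag{9}
$$

$$
\sum_{\mathbf x}p_\Gamma(\mathbf x)|T_{\Gamma,\mathbf x}\Theta|^2\lesssim L^2\|\Theta\|_{\rm HS}^2,\qquad\sum_{\mathbf x}p_\Gamma(\mathbf x)\|T_{\Gamma,\mathbf x}\|_{\rm HS}^2\lesssim L^2D^2.\tag{10}
$$

#### 4.2.3 Multilevel rejection sampling

For $0\le\ell\le\ell_*$, let $\Gamma_\ell$ and $\Gamma'_\ell$ be independent copies of $\bar\Gamma_{n_\ell}$. A tuple $\mathbf x$ *passes test $\ell$* if $p_{\Gamma_\ell}(\mathbf x)>0$ and $T=T_{\Gamma_\ell,\mathbf x}$ satisfies

$$
L^2s(T)/\sqrt{n_\ell}\le1/400,\qquad|T(\Gamma'_\ell-\Gamma_\ell)|\le1/100.\tag{11}
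$$

The *level* of $\mathbf x$ is the first test that it passes, if there is one.

The algorithm repeats the following trial, independently, until a tuple is returned.

1. Draw the pilot, the reference batch and the pool. Abandon the trial unless the first two conditions in (4) hold and the pool is good.
2. Choose $\ell\in\{0,\dots,\ell_*\}$ with probability $2^{-\ell-1}$, and abandon with the remaining probability. Draw the probes, and $\Gamma_i,\Gamma_i'$ for $i\le\ell$.
3. Take a rule of base $n_\ell$ and fresh averages $\bar\Gamma_{\nu_j}$. Let $\rho_\ell(\mathbf x)$ be the number
$$
\sum_jc_j\,p_{\bar\Gamma_{\nu_j}}(\mathbf x)\big/p_{\Gamma_\ell}(\mathbf x),
$$
clipped to $[0,2]$.
4. Draw $2^\ell$ independent tuples from $p_{\Gamma_\ell}/|p_{\Gamma_\ell}|$. Give a tuple $\mathbf x$ the weight $|p_{\Gamma_\ell}|\,\rho_\ell(\mathbf x)$ if its level is $\ell$, and the weight $0$ otherwise.
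5. Abandon if the weights sum to more than $L^2$. Otherwise return at most one tuple, each with probability equal to its weight divided by $L^2$.

By Lemma 2, the tuples of level $\ell$ have mass $O(2^{-\ell})$, so this level need only be visited with probability about $2^{-\ell}$. By Proposition 1, clipping almost never occurs at a tuple that has passed its test. Extrapolation then corrects the proposal up to an exponentially small bias.

### 4.3 Discussion

We have not tried to reduce the power of the logarithm, and the algorithm as stated is not meant to be practical. When $r_N\gg N\sigma_N$, a factor $D/N$ separates our two bounds. Theorem 2 concerns a measure that is accessed through draws. It does not exclude exact samplers that exploit a formula for a particular pair $(k,\omega)$, such as the matrix models used in [4].

## 5 Conclusion

The spectral projection DPP cannot be sampled exactly from kernel evaluations and i.i.d. draws. It can be sampled to any accuracy with about $mN/\gamma^2$ draws on average when $D\asymp N$, with the accuracy entering only through logarithms, and this number is optimal. Quadrature guarantees for this DPP thus remain available when the eigenfunctions are unknown.

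## References

[1] R. H. Affandi, E. Fox, B. Taskar. Approximate inference in continuous determinantal point processes. NeurIPS, 2013.

[2] N. Anari, Y. P. Liu, T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. FOCS, 2022.

[3] A. Belhadji. An analysis of Ermakov–Zolotukhin quadrature using kernels. NeurIPS, 2021.

[4] A. Belhadji, R. Bardenet, P. Chainais. Kernel quadrature with DPPs. NeurIPS, 2019.

[5] A. Belhadji, R. Bardenet, P. Chainais. Kernel interpolation with continuous volume sampling. ICML, 2020.

[6] A. Belhadji, R. Bardenet, P. Chainais. Signal reconstruction using determinantal sampling. arXiv:2310.09437.

[7] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.

[8] L. Decreusefond, I. Flint, K. C. Low. Perfect simulation of determinantal point processes. arXiv:1311.1027.

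[9] M. Dereziński, D. Calandriello, M. Valko. Exact sampling of determinantal point processes with sublinear time preprocessing. NeurIPS, 2019.

[10] M. Dereziński, M. Warmuth, D. Hsu. Correcting the bias in least squares regression with volume-rescaled sampling. AISTATS, 2019.

[11] E. Epperly, E. Moreno. Kernel quadrature with randomly pivoted Cholesky. NeurIPS, 2023.

[12] V. de la Peña, S. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. Ann. Probab., 1995.

[13] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. Probab. Surveys, 2006.

[14] H. Jaquard, N. Keriven. Statistical consistency of discrete-to-continuous limits of determinantal point processes. arXiv:2603.01670.

[15] J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. IEEE Trans. Inf. Theory, 2020.

[16] M. Jirak, M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. Proc. AMS, 2020.

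[17] M. Keane, G. O'Brien. A Bernoulli factory. ACM TOMACS, 1994.

[18] F. Lavancier, E. Rubak. On simulation of continuous determinantal point processes. arXiv:2301.11081.

[19] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. Statist. Probab. Lett., 2017.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[21] G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. SIAM Review, 1973.

[22] A. Rezaei, S. Oveis Gharan. A polynomial time MCMC method for sampling from continuous determinantal point processes. ICML, 2019.

[23] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[24] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

## A Implementation details

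A rough estimate involves only the span of the $\varphi_x$ for $x$ in the pilot, the pool and its own batches. Coordinates on this span come from the Gram matrix of $k$. If the columns of $u$ span the leading eigenspace of a batch and $w=S_0^{1/2}u$, the corresponding operator is $\Gamma=w_2w_1^{-1}$.

We store only the $M\times N$ matrix $U_2\hat\Gamma$. An average of $n$ rough estimates therefore costs $nM^3L^{O(1)}$ operations, which is linear in $n$.

If $F_\Gamma\Psi$ is the Newton basis, then $B=R\Theta\Psi$ with $R=\Psi^{-1}(F_\Gamma)_{\mathbf x}^{-1}(U_2)_{\mathbf x}$. With $\Lambda=\operatorname{diag}(\sqrt{d_i})$,

$$
\|T_{\Gamma,\mathbf x}\|_{\rm HS}^2=\|\Psi R\|_{\rm HS}^2+\|\Lambda R\|_{\rm HS}^2\|\Psi\Lambda^{-1}\|_{\rm HS}^2 .
$$

So drawing, testing and weighting one tuple costs at most $M^3L^{O(1)}$ operations. An extrapolation rule is obtained from a linear program of size $L^{O(1)}$.

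## B Concentration and extrapolation

### B.1 Known inequalities

**Covariances** ([24, Theorem 7.7.1], extended to operators as in [19]). Suppose that $|\xi|^2\le3m$, and that $K=\mathbb E\,\xi\otimes\xi$ has norm in $[1/2,2]$ and trace at most $3D$. For $t\le1$ and $nt^2\ge Cm$, the empirical version on $n$ draws deviates from $K$ by more than $t$ with probability at most $CDe^{-cnt^2/m}$. Since $M\delta^2/m\ge L^4$,

$$
\mathbb P(\|K_Z-K\|>\delta)\le e^{-L^3}\quad\text{for batches of size at least }M.\tag{12}
$$

**Hilbert-valued sums** [20]. Let the $Y_i$ be independent and centred, with $|Y_i|\le b$ and $v=\sum\mathbb E|Y_i|^2$. Bernstein's inequality states that

$$
\mathbb P\Big(\Big|\sum Y_i\Big|>t\Big)\le2e^{-ct^2/(v+bt)} .
$$

In particular $\|\sum Y_i\|_{L^p}\lesssim p(\sqrt v+b)$. For $n$ i.i.d. centred terms and $p\ge2$, we also have $\|\sum Y_i\|_{L^p}\lesssim\sqrt{pn}\,\|Y_1\|_{L^p}$.

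**Decoupling** [12]. For independent $h_i$, an independent copy $(h_i')$, and vector-valued $f$,

$$
\mathbb P\Big(\Big|\sum_{i\ne j}f(h_i,h_j)\Big|>t\Big)\le C\,\mathbb P\Big(C\Big|\sum_{i\ne j}f(h_i,h_j')\Big|>t\Big).
$$

### B.2 Extrapolation

Let $n\ge2L^2$. Every point of $[0,1/n]$ is within $1/(4L^2n)$ of a node $1/\nu$ with integer $\nu\in[n,4L^2n]$, and $O(L^2)$ such nodes suffice. For $\deg Q\le L$, Markov's polynomial inequality gives $\|Q'\|_\infty\le2L^2n\|Q\|_\infty$ on this interval. Hence $|Q(0)|\le2\max_\nu|Q(1/\nu)|$.

Linear programming duality now gives coefficients satisfying (3). A basic optimal solution has at most $L+1$ nonzero coefficients.

**Lemma 3.** *Let $\bar Y_j$ be averages of $\nu_j$ i.i.d. bounded random vectors with mean $y_0$, and suppose $\|\bar Y_j-y_0\|_{L^{2L}}\le1/8$. Let $G$ be holomorphic and bounded by $A$ on the complex unit ball around $y_0$. Let $\hat G$ be bounded by $2A$. Suppose that, outside an event of probability $\eta$, all the $\bar Y_j$ are within $1/4$ of $y_0$ and $\hat G=\sum_jc_jG(\bar Y_j)$. Then*

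$$
\|\mathbb E\hat G-G(y_0)\|\lesssim A(4^{-L}+\sqrt\eta).
$$

*Proof.* Let $P$ be the Taylor polynomial of $G$ at $y_0$ of degree $L$. Evaluate its term of degree $i\ge1$ at an average of $\nu$ vectors, and group the index tuples by their pattern of equalities. A pattern with $a$ distinct indices has weight $\nu(\nu-1)\cdots(\nu-a+1)/\nu^i$. The pattern $a=i$ has mean zero, because the increments are centred. The expectation is thus a polynomial in $1/\nu$, of degree at most $L$ and without constant term. By (3),

$$
\mathbb E\sum_jc_jP(\bar Y_j)=G(y_0).
$$

By Cauchy's estimates, the term of degree $i$ is bounded by $A\|y-y_0\|^i$. Therefore $\|P(\bar Y_j)\|_{L^2}\le2A$, and outside the exceptional event $\hat G$ differs from $\sum_jc_jP(\bar Y_j)$ by $O(A4^{-L})$. On that event, use the Cauchy–Schwarz inequality. ∎

## C Proofs

### C.1 Proof of Lemma 1

Apply (12) to $S^{-1/2}\varphi_x$. With the stated probability, $\Sigma-\delta S\preceq\Sigma_0\preceq\Sigma+\delta S$. The min-max principle gives

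$$
|\hat\sigma_N-\sigma_N|\le\delta\sigma_N,\qquad\hat\sigma_{N+1}\le\sigma_{N+1}+\delta\sigma_N.
$$

Moreover $S_0\succeq(\Sigma_0+\hat\sigma_NI)/2\succeq(1-2\delta)S/2\succeq S/3$. These inequalities imply (4).

We now use the Riccati equation for invariant subspaces [21], in a relative form (compare [16]). Let $\Omega=\hat\sigma_N(S_0)_{11}^{-1}$, so that $\|\Omega\|\le1$, and let $J=A_{11}+A_{12}\Gamma$. Since $(S_0)_{22}=\hat\sigma_NI$, the graph of $\Gamma$ is invariant under $S_0A$ if

$$
\Gamma=\Phi\,\Omega,\qquad\text{where }\Phi=(A_{21}+A_{22}\Gamma)J^{-1}.
$$

The operator $K_0$ is block diagonal. Its first block is $I$, and its second has norm at most $1-\gamma/2$. For $\|A-K_0\|<\gamma/20$ and $\|\Gamma\|\le1$, it follows that $\|J-I\|\le\gamma/10$ and

$$
\|\Phi\|\le\frac{1-0.4\gamma}{1-0.1\gamma}\le1-\frac\gamma4 .
$$

The partial derivatives of $\Phi\Omega$ in $\Gamma$ and in $A$ are

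$$
\Theta\mapsto(A_{22}-\Phi A_{12})\,\Theta\,J^{-1}\Omega,\qquad H\mapsto\begin{pmatrix}-\Phi&I\end{pmatrix}H\begin{pmatrix}I\\ \Gamma\end{pmatrix}J^{-1}\Omega .
$$

In both norms under consideration, they are bounded by $1-\gamma/4$ and by $3$ respectively. So there is a unique fixed point $\Gamma(A)$ in the unit ball. It is holomorphic, being a uniform limit of holomorphic iterates, and its derivative is bounded by $12/\gamma$.

Finally, let $A$ be $K$ or $K_Z$, and let $A_t$ run along the segment from $K_0$ to $A$. The space $V_{\Gamma(A_t)}$ is the image of the graph under $S_0^{-1/2}$, so it is invariant under $S_0^{1/2}A_tS_0^{1/2}$. By min-max, the $N$th eigenvalue of this operator stays above $(1-\gamma/20)\hat\sigma_N$, and the next stays below $(1-9\gamma/20)\hat\sigma_N$. The eigenvalues carried by $V_{\Gamma(A_t)}$ move continuously and cannot cross this gap. Hence it remains the leading eigenspace. ∎

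### C.2 Proof of Proposition 1

**Bias.** Apply Lemma 3, in operator norm, to the vectors $(40/\gamma)\,\xi\otimes\xi$ and the map $G(y)=\Gamma(\gamma y/40)$. By (12), the moments of order $2L$ are at most

$$
(40\delta/\gamma)^{2L}+e^{-L^3}(Cm/\gamma)^{2L}\le8^{-2L},
$$

and we may take $\eta=(L+1)e^{-L^3}$.

**Reduction to an independent sum.** Put $b=\|T\|_{\rm HS}/D$. For one batch of size $\nu\ge M$, write

$$
H=K_Z-K=\sum_ih_i,\qquad h_i=(\xi_i\otimes\xi_i-K)/\nu,\qquad\|h_i\|_{\rm HS}\le6m/\nu\le\delta .
$$

Expand $\Gamma(K+H)=\Gamma^*+G_1(H)+G_2(H,H)+G_{\ge3}(H)$, with $G_2$ symmetric and bilinear. Lemma 1 and Cauchy's estimates give

$$
\|G_1(H)\|_{\rm HS}\lesssim\frac{\|H\|_{\rm HS}}\gamma,\qquad\|G_2(H,H')\|_{\rm HS}\lesssim\frac{\|H\|_{\rm HS}\|H'\|}{\gamma^2}.
$$

There are three contributions to $T\Gamma(K_Z)-T\Gamma^*$.

First, the independent terms $TG_1(h_i)+TG_2(h_i,h_i)$ have norm $O(Db\,m/(\nu\gamma))$, which is at most $b$.

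Second, if $\|H\|\le\delta$, then $|TG_{\ge3}(H)|\lesssim Db\sqrt N(\delta/\gamma)^3\le b$.

Third, there is the off-diagonal sum $\sum_{i\ne j}TG_2(h_i,h_j)$. By decoupling, it suffices to bound $\sum_iT_ih_i$, where $T_i=TG_2(\cdot,H'-h_i')$ and $H'=\sum h_i'$. Condition on the $h_i'$, with $\|H'\|\le\delta$. Then $\|T_i\|_{\rm HS}\lesssim Db\delta/\gamma^2$. For every Hilbert–Schmidt operator $R$,

$$
\mathbb E\langle\xi,R\xi\rangle^2\le3m\,\mathbb E|R\xi|^2\le6m\|R\|_{\rm HS}^2 .
$$

Summing over the coordinates of $T_i$ gives $\mathbb E|T_ih_i|^2\le6m\|T_i\|_{\rm HS}^2/\nu^2$. The standard deviation of the sum, and the norm of each term, are therefore at most

$$
C\,Db\,\frac\delta{\gamma^2}\sqrt{\frac m\nu}\lesssim\frac b{L^4}.
$$

By Bernstein's inequality and (12), the off-diagonal sum is $O(b)$ except with probability $O(e^{-L^3})$.

Now combine the $L+1$ batches. Except with probability $O(Le^{-L^3})$, we have $|T\hat\Gamma-Y|\lesssim b$, where $Y$ is a constant plus a sum of independent terms of norm $O(b)$.

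**Moments and probes.** Let $v=\mathbb E|Y-\mathbb EY|^2$, and let primes denote independent copies. We always have $|T\hat\Gamma|\lesssim Db$. Jensen's and Bernstein's inequalities give

$$
\|T(\hat\Gamma-\Gamma^\circ)\|_{L^{2L}}\le\|T(\hat\Gamma-\hat\Gamma')\|_{L^{2L}}\lesssim\|Y-Y'\|_{L^{2L}}+b+Db\,e^{-L^2/3}\lesssim L(\sqrt v+b).
$$

The left side of (6) is thus $O(L^{3/2}(\sqrt v+b)/\sqrt n)$.

It remains to show that $s(T)\gtrsim\sqrt v+b$ with the stated probability. This is clear if $v\le Cb^2$, since $s(T)\ge b$. Otherwise, $\mathbb E|Y-Y'|^2=2v$ and $\mathbb E|Y-Y'|^4\lesssim v^2$. By the Paley–Zygmund inequality, $|Y-Y'|\ge\sqrt v$ with probability at least $c$. Each probe then satisfies $|T\Xi_r|\ge\sqrt v/2$ with probability at least $c/2$. All $L^2$ probes fail to do so with probability at most $e^{-cL^2/2}$. ∎

### C.3 Proof of Proposition 2

Normalize $\|\Delta\|_{\rm HS}=1$. For $h\in V^\perp$, the coefficients $\beta_i(h)$ of its interpolant are given by forward substitution:

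$$
R_1h=h,\qquad\beta_i(h)=\frac{(R_ih)(x_i)}{f_i(x_i)},\qquad R_{i+1}h=R_ih-\beta_i(h)f_i .
$$

Thus $B_{ij}=\beta_i(\Delta f_j)$. The residual $R_ih$ is orthogonal to the range of $P_i$. Write $\mathbb E_i$ for expectation given $x_1,\dots,x_{i-1}$, and recall that $f_i(x_i)^2=P_i(x_i,x_i)$. Then

$$
|R_{i+1}h|^2=|R_ih|^2+\beta_i(h)^2,\qquad\mathbb E_i\,\beta_i(h)^2\le|R_ih|^2/d_i,\tag{13}
$$

where the second relation holds for any $h$ determined by $x_1,\dots,x_{i-1}$.

Put $a_i=\mathbb E\|R_i\Delta P_i\|_{\rm HS}^2=\mathbb E\sum_{j\ge i}|R_i\Delta f_j|^2$. Use (2), and sum (13) over the images under $\Delta$ of an orthonormal basis of the range of $P_i$. This gives

$$
\mathbb E|R_i\Delta f_i|^2=a_i/d_i,\qquad\mathbb E\sum_{j\ge i}B_{ij}^2\le a_i/d_i .\tag{14}
$$

Consequently

$$
a_{i+1}=a_i-a_i/d_i+\mathbb E\sum_{j>i}B_{ij}^2\le a_i-\mathbb EB_{ii}^2 .
$$

So $a_i\le1$ and $\sum_i\mathbb EB_{ii}^2\le1$. Moreover $\mathbb E_iB_{ii}=\operatorname{Tr}(P_iR_i\Delta P_i)/d_i=0$. The $B_{ii}$ are therefore martingale differences, and $\mathbb E(\operatorname{Tr}B)^2\le1$.

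For $j>i$, (2) shows that $\mathbb EB_{ij}^2$ does not depend on $j$. By (14), it is at most $1/(d_i(d_i-1))\le2/d_i^2$.

For $j<i$, let $h=\Delta f_j$. By (13) and (14), $\mathbb E|R_{j+1}h|^2\le2/d_j$. Iterating (13) gives

$$
\mathbb EB_{ij}^2\le\frac1{d_i}\cdot\frac2{d_j}\prod_{r=j+1}^{i-1}\Big(1+\frac1{d_r}\Big)=\frac2{d_i(d_i+1)} .
$$

Therefore $\sum_{i\ne j}(d_i/d_j)\,\mathbb EB_{ij}^2\le2\big(\sum_i1/d_i\big)^2\le2(1+\log N)^2$. ∎

### C.4 Proof of Lemma 2

On a good pool, $G=U_1^\top U_1$ satisfies $\|G-I\|\le4\delta$. Also $\|U_1^\top U_2\|\le4\delta$, $\|U_2\|\lesssim1$ and $\|U_2\|_{\rm HS}^2\le6D$. In particular $\|U_1^\top U_2\|_{\rm HS}\le4\delta\sqrt N\le1$. For complex $\Gamma$ with $\|\Gamma\|_{\rm HS}\le1$, it follows that

$$
\det(F_\Gamma^*F_\Gamma)\le\det G\cdot\exp\operatorname{Tr}\big(G^{-1}(F_\Gamma^*F_\Gamma-G)\big)\lesssim\det G.\tag{15}
$$

By the Cauchy–Binet formula, the holomorphic map $\Gamma\mapsto\big(\det(F_\Gamma)_{\mathbf x}/\sqrt{N!\zeta}\big)_{\mathbf x}$ is thus bounded from the unit ball into $\ell^2$. Hence it is Lipschitz on the ball of radius $1/2$, with an absolute constant. This proves (9). The bounds on $|p_\Gamma|$ follow because $1/2\le|p_0|\le2$.

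For (10), note that $\|F_\Gamma^\top F_\Gamma-I\|\le1/2$. Split $\Delta$ into its components in $V^\perp$ and in $V$. Proposition 2 applies to the first. The second has Hilbert–Schmidt norm $O(\|F_\Gamma^\top U_2\Theta\|_{\rm HS})$, and its interpolation matrix is its matrix in an orthonormal basis. Since $[B]^2\le2N\|B\|_{\rm HS}^2$ for every $B$,

$$
\sum_{\mathbf x}p_\Gamma(\mathbf x)|T_{\Gamma,\mathbf x}\Theta|^2\lesssim L^2\|U_2\Theta\|_{\rm HS}^2+N\|F_\Gamma^\top U_2\Theta\|_{\rm HS}^2 .
$$

By (5), $\|F_\Gamma^\top U_2\|\lesssim D^{-1/2}$, which gives the first bound. Summing over an orthonormal basis of increments $\Theta$ gives the second, because

$$
L^2N\|U_2\|_{\rm HS}^2+N^2\|F_\Gamma^\top U_2\|_{\rm HS}^2\lesssim L^2D^2.\qquad∎
$$

### C.5 Proof of Theorem 1

Call a quantity *negligible* if it is $O((Lm/\varepsilon)^Ce^{-L})$. For large $C_0$, such a quantity is at most $\varepsilon/L^3$. For the analysis, suppose that the variables of all levels are drawn in advance. In Steps 1–3 we fix a good pilot, the reference batch and a good pool.

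**Step 1: few tuples fail a test.** By (5) and Bernstein's inequality, outside an event of negligible probability,

$$
\|\Gamma_\ell-\Gamma^\circ\|_{\rm HS}\le n_\ell^{-1/2},\qquad\|\Gamma_\ell'-\Gamma^\circ\|_{\rm HS}\le n_\ell^{-1/2}\qquad\text{for all }\ell\le\ell_* .
$$

We always have $\sum_r\|\Xi_r\|_{\rm HS}^2\lesssim1$. Let $A_\ell$ be the set of tuples that fail test $\ell$. By (10) and Markov's inequality, $p_{\Gamma_\ell}(A_\ell)\lesssim L^6/n_\ell\le2^{-\ell}$. Then (9) gives

$$
p_{\Gamma^\circ}(A_\ell)\lesssim2^{-\ell}\quad(\ell\le\ell_*),\qquad p_{\Gamma_{\ell+1}}(A_\ell)\lesssim2^{-\ell}\quad(\ell<\ell_*).\tag{16}
$$

**Step 2: the weights have the right mean.** Fix $\mathbf x$ and $\ell$. Condition on $\Gamma_\ell$, with $p_{\Gamma_\ell}(\mathbf x)>0$, so that $T=T_{\Gamma_\ell,\mathbf x}$ is fixed.

By Proposition 1, (11) and Markov's inequality for $\Gamma'_\ell$, there is an event of conditional probability $O(e^{-L})$ outside which passing test $\ell$ implies

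$$
\|T(\bar\Gamma_n-\Gamma^\circ)\|_{L^{2L}}\le\frac1{400}\quad(n\ge n_\ell),\qquad|T(\Gamma^\circ-\Gamma_\ell)|\le\frac1{100}+\frac e{400}\le\frac1{50}.\tag{17}
$$

The fresh averages in $\rho_\ell$ are independent of all the tests. Under (17), except with probability $(L+1)e^{-2L}$, they all satisfy $|T(\bar\Gamma_{\nu_j}-\Gamma^\circ)|\le e/400$, and hence $|T(\bar\Gamma_{\nu_j}-\Gamma_\ell)|\le0.03$. By (7) and (8), each ratio in $\rho_\ell$ then lies in $[0.9,1.1]$. Since $\sum c_j=1$ and $\sum|c_j|\le2$, no clipping occurs.

Apply Lemma 3 on the range of $T$, to the vectors $T(\hat\Gamma-\Gamma_\ell)$ and the function $\det(I+B)^2$. This function is bounded on the required ball by (7). Under (17), the conditional mean of $\rho_\ell(\mathbf x)$ is therefore

$$
p_{\Gamma^\circ}(\mathbf x)/p_{\Gamma_\ell}(\mathbf x)+O(Le^{-L}).
$$

Define $q_\ell(\mathbf x)=\mathbb E\big[\mathbf 1\{\operatorname{level}(\mathbf x)=\ell\}\,p_{\Gamma_\ell}(\mathbf x)\rho_\ell(\mathbf x)\big]$. Using $0\le\rho_\ell\le2$ on the exceptional event, we obtain

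$$
\big|q_\ell(\mathbf x)-\mathbb P(\operatorname{level}(\mathbf x)=\ell)\,p_{\Gamma^\circ}(\mathbf x)\big|\lesssim Le^{-L}\big(\mathbb Ep_{\Gamma_\ell}(\mathbf x)+p_{\Gamma^\circ}(\mathbf x)\big).
$$

Sum over $\mathbf x$ and $\ell$. By (16), tuples without a level contribute $O(2^{-\ell_*})$ and a negligible term. By Proposition 1 and (9), replacing $\Gamma^\circ$ with $\Gamma^*$ has a negligible effect. Hence

$$
\sum_{\mathbf x}\Big|\sum_\ell q_\ell(\mathbf x)-p_{\Gamma^*}(\mathbf x)\Big|\lesssim\varepsilon/L.\tag{18}
$$

**Step 3: the weights rarely exceed the cap.** A tuple of level $\ell\ge1$ lies in $A_{\ell-1}$. When (16) holds, the number of proposals of level $\ell$ is thus conditionally binomial with mean $O(1)$. Each weight is $O(1)$, so their sum exceeds $L^2$ with negligible probability. The sum is always $O(2^{\ell_*})$, so the mass lost by abandoning in that case is negligible as well.

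Apart from this loss, the trial returns $\mathbf x$ with probability

$$
\sum_\ell2^{-\ell-1}\cdot2^\ell\cdot\frac{q_\ell(\mathbf x)}{L^2}=\frac1{2L^2}\sum_\ell q_\ell(\mathbf x).\tag{19}
$$

**Step 4: averaging over the pool.** Let $W=\binom I\Gamma$, with $\Gamma=0$ or $\Gamma=\Gamma^*$. For a batch $Z$ of size $M$, the variable

$$
t_Z=\operatorname{Tr}\big((W^\top KW)^{-1}W^\top K_ZW\big)
$$

is an average of i.i.d. terms in $[0,Cm]$ with mean $N$. Since $M\ge L^6mN$, Bernstein's bound on the moment generating function gives $\mathbb Ee^{2(t_Z-N)}\lesssim1$. It also gives $|t_Z-N|\le1/L$ outside an event of negligible probability.

Take $\Gamma=0$ first. When $\|K_Z-K\|\le\delta$,

$$
\log\det(K_Z)_{11}-\log\det K_{11}=t_Z-N+O(N\delta^2).
$$

So $\zeta/\det K_{11}\in[0.9,1.1]$ except with negligible probability. Fix such a reference batch. The same estimate, (12), and Bernstein's inequality for $\operatorname{Tr}K_Z$ show that the pool is good except with negligible probability.

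Now take $\Gamma=\Gamma^*$. As in (15), $\det(W^\top KW)\lesssim\det K_{11}$. Hence $|p_{\Gamma^*}|\lesssim e^{t_Z-N}$ on every pool. By Cauchy–Schwarz, bad pools contribute a negligible amount to $\theta=\mathbb E|p_{\Gamma^*}|$. Lemma 2 gives $\theta\ge1/5$.

The mean over all pools of the measure $p_{\Gamma^*}$, viewed on $\mathcal X^N$, is

$$
\frac{M(M-1)\cdots(M-N+1)}{M^N\,N!\,\zeta}\,\det\big(W^\top\xi_{x_1},\dots,W^\top\xi_{x_N}\big)^2\,\omega^{\otimes N}(d\mathbf x).
$$

Since $V_{\Gamma^*}=\operatorname{Span}(e_1,\dots,e_N)$, this measure is exactly $\theta\pi_N$.

Combine this with (18) and (19), and average over the pilot and the reference batch. The sub-probability measure returned by one trial is $\bar\theta\pi_N/(2L^2)$, with $\bar\theta\ge1/6$, plus a signed measure of total variation $O(\varepsilon/L^3)$. After normalization, its distance to $\pi_N$ is $O(\varepsilon/L)$, which is at most $\varepsilon$. The expected number of trials is $O(L^2)$.

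**Step 5: cost.** A rough estimate uses $O(L^3M)$ draws. A trial at level $\ell$ uses $O(L^3n_\ell)=O(2^\ell L^{10})$ rough estimates, so a trial uses $O(L^{11})$ of them on average. By Wald's identity, the expected total number of draws is

$$
O(L^{16}M)=O(L^{22}mD/\gamma^2).
$$

The bound on operations follows in the same way from Appendix A. ∎

### C.6 Proof of Theorem 2

**The instances.** Take $N$ mutually orthogonal planes, with orthonormal bases $(a_i,b_i)$. Let $\mathcal X$ consist of the origin and the vectors

$$
a_i,\qquad b_i,\qquad(a_i+b_i)/\sqrt2,\qquad(a_i-b_i)/\sqrt2,
$$

and let $k$ be the inner product. Give these four vectors the respective masses

$$
\frac{1+2\gamma}{2m},\qquad\frac{1-2\gamma}{2m},\qquad\frac{1+t_i}{2m},\qquad\frac{1-t_i}{2m},
$$

and put the remaining mass at the origin. Here $t_i\in\{0,t\}$, with $t=2\gamma\eta$ and $\eta=\sqrt{2000\varepsilon/N}\le1$.

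On the $i$th plane,

$$
\Sigma=\frac1m\begin{pmatrix}1+\gamma&t_i/2\\t_i/2&1-\gamma\end{pmatrix}.
$$

Thus $\sigma_N\ge(1+\gamma)/m$, $\sigma_{N+1}\le(1-\gamma)/m$ and $\tau\le1/\sigma_N\le m$. So (A) holds with $D=2N$.

Under $\pi_N$, one point is chosen independently in each plane. The leading eigenvector of the $i$th plane makes an angle $\alpha_i$ with $a_i$, where $\tan2\alpha_i=t_i/(2\gamma)$. If $t_i=0$, the point $b_i$ is never chosen. If $t_i=t$, it is chosen with probability at least $\sin^2\alpha_i/8\ge\eta^2/64$.

**Part 1.** Choose the $t_i$ independently and uniformly in $\{0,t\}$. On average, a sample of $\pi_N$ contains some $b_i$ with probability at least $1-e^{-N\eta^2/128}\ge7\varepsilon$.

Let $I$ be the first index for which $b_I$ appears in the output of the algorithm, if there is one. Accuracy implies

$$
\mathbb P(I\text{ exists},\,t_I=t)\ge6\varepsilon,\qquad\math[The reply reached its length limit and was cut off.]
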